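# A Short Proof of the Optimal Power Schedule for an Energy Harvesting Transmitter with Thermal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract—** Baknina, Ozel and Ulukus study offline throughput maximization for one transmitter with an unlimited battery, finitely many energy arrivals and first order thermal dynamics. Their principal result concerns leakage that is linear in temperature: the optimal power has an explicit form, power and temperature are non-decreasing, and the power jumps only at arrivals. We give a short, self-contained proof, including existence and uniqueness. We minimize one function over a finite-dimensional cube and read every property off the resulting formula. For positive thermal constants, the same method gives their other two schedules, for processing cost with at most two bursts and for heating by harvesting with positive initial energy. We also correct a few of their side claims.

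## I. INTRODUCTION

A transmitter heats up as it spends energy, and the heat changes how the energy should be spent. Reference [1] models three such effects: leakage that grows with temperature, a peak temperature constraint combined with processing cost, and heating by the harvesting process. It continues the work on peak temperature in [2]. A slotted version appears in [3], and the problem without thermal effects is solved in [4].

Reference [1] states its results as lemmas and names no main theorem. We take the main theorem to be its most complete result, the solution of the leakage problem [1, Lemmas 1–9, (10), (20)]. This is Theorem 1 below.

The proof in [1], the only one we know, applies KKT conditions to a continuum of constraints and takes the existence of an optimizer and a multiplier for granted. It proves monotonicity, locates the instants at which the battery is empty, and only then finds that the multiplier is a finite sum of impulses. For the temperature, it derives a closed form for one arrival, bounds its derivative, and reduces several arrivals to one through an auxiliary deadline.

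We first observe that only one constraint per epoch matters, for every policy. The multipliers are then finitely many numbers in $[0,1]$, and compactness produces them. The temperature takes one line. All numbers of arrivals are handled together, and no duality theorem or constraint qualification is used. The whole proof is Lemma 1 and Section III-A.

Next, we treat the other two problems, so that all three schedules of [1] are covered. We replace the peak temperature constraint by one integral constraint per interval and show that the optimum is unchanged. This takes more space than the formal differentiation in [1], but it proves existence and makes the unspecified multiplier function explicit. We have not seen this replacement elsewhere. Corrections to [1] are stated where they arise.

The ingredients of Lemma 1 are classical: Lagrangian sufficiency [5], finite-dimensional duals of integral problems [6], and the bounded multipliers of exact penalties [7]. Checking energy causality only at arrivals is standard when there is no leakage [4]. That monotone power gives monotone temperature is [2, Lemma 3], proved there by step function approximation. Schedules that decay and then hold a constant level appear in [2], [8].

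## II. MODEL AND PROBLEM FORMULATION

### A. The Three Problems

Energy $E_i\ge0$ arrives at time $s_i$ for $0\le i<N$, where $0=s_0<\dots<s_N=D$. Epoch $i$ is $(s_{i-1},s_i]$. A policy is an integrable function $p\ge0$ on $[0,D]$, and policies that agree almost everywhere are identified. Up to a constant factor, the throughput is $R(p)=\int_0^D\log(1+p)$. With constants $a,b\ge0$, the temperature is

$$T(t)=T^0(t)+a\int_0^t e^{-bu}p(t-u)\,du,\tag{1}$$

where $T^0$ is the temperature under $p=0$. Unless stated otherwise, $T^0$ is the ambient temperature $T_e$.

The leakage problem, with $\epsilon_l\ge0$, is

$$\max_p R(p)\quad\text{s.t.}\quad U(t):=\int_0^t\big(p+\epsilon_l(T-T_e)\big)\le\sum_{s_i<t}E_i,\quad 0<t\le D.\tag{2}$$

In the processing cost problem, $p$ vanishes outside two bursts $[\theta_1,\theta_2]$ and $[\theta_3,\theta_4]$ of total length $\ell$, where $0\le\theta_1\le\dots\le\theta_4\le D$. With $\epsilon_p\ge0$, it is

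$$\max_{p,\theta}R(p)\quad\text{s.t.}\quad \epsilon_p\ell+\int_0^Dp\le E,\qquad T\le T_c.\tag{3}$$

In the last problem, a fraction $\alpha_i\in[0,1]$ of each arrival is admitted, and $T^0(t)=T_e+\epsilon_h\sum_{s_i\le t}\alpha_iE_ie^{-b(t-s_i)}$. The problem is

$$\max_{p,\alpha}R(p)\quad\text{s.t.}\quad\int_0^tp\le\sum_{s_i<t}\alpha_iE_i\ \ (0<t\le D),\qquad T\le T_c.\tag{4}$$

These are problems (4), (5) and (7) of [1].

### B. Finitely Many Constraints

Restrict policies to a finite union of intervals $S\subseteq[0,D]$, and impose

$$C_i(p):=\int_Sw_i\,(p-r_i)^+\le B_i,\qquad i=1,\dots,k.\tag{5}$$

Here $B_i\ge0$, and $w_i,r_i\ge0$ are bounded measurable functions. At each $t\in S$, every $w_i(t)$ is either $0$ or at least $1$, and not all are $0$. The main theorem needs only $r_i=0$.

For $\lambda\ge0$, let $L(p,\lambda)=R(p)+\lambda\cdot(B-C(p))$ and $g(\lambda)=\sup_pL(p,\lambda)$. When the maximum exists, let

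$$p_\lambda(t)=\arg\max_{x\ge0}\Big\{\log(1+x)-\sum_i\lambda_iw_i(t)\,(x-r_i(t))^+\Big\}.\tag{6}$$

**Lemma 1** *The function $g$ has a minimizer on $[0,1]^k$. For any minimizer $\lambda$, we have $\sum_i\lambda_iw_i>0$ almost everywhere on $S$, and*

$$C_i(p_\lambda)\le B_i,\quad\text{with equality if }\lambda_i>0.\tag{7}$$

*The policy $p_\lambda$ is the unique maximizer of $R$ under (5).*

**Proof:** As a supremum of affine functions, $g$ is lower semicontinuous. It is finite at $(1,\dots,1)$, so it attains a finite minimum on the cube, say at $\lambda$. Finiteness forces $\sum_i\lambda_iw_i>0$ almost everywhere, since otherwise power would be free on a set of positive measure. The sum is then at least the smallest positive $\lambda_i$.

Hence, for $\lambda'$ near $\lambda$, the maximizers in (6) exist and are uniformly bounded. They are unique by strict concavity, and therefore continuous in $\lambda'$. For such $\lambda'$ in the cube,

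$$0\le g(\lambda')-g(\lambda)\le L(p_{\lambda'},\lambda')-L(p_{\lambda'},\lambda)=(\lambda'-\lambda)\cdot\big(B-C(p_{\lambda'})\big).\tag{8}$$

Vary only coordinate $i$ and let $\lambda'\to\lambda$. By bounded convergence, $C_i(p_\lambda)\ge B_i$ if $\lambda_i>0$, and $C_i(p_\lambda)\le B_i$ if $\lambda_i<1$. If $\lambda_i=1$, then wherever $w_i(t)\ne0$ the expression in (6) decreases for $x>r_i(t)$, so $C_i(p_\lambda)=0\le B_i$. This proves (7).

Finally, every feasible $p$ satisfies $R(p)\le L(p,\lambda)\le L(p_\lambda,\lambda)=R(p_\lambda)$, and the second inequality is strict unless $p=p_\lambda$. ∎

## III. LEAKAGE THAT GROWS WITH TEMPERATURE: PROBLEM IN (2)

### A. The Main Theorem

Define

$$w(x)=1+\epsilon_la\int_0^xe^{-bu}\,du.\tag{9}$$

This is the total drain on the battery caused by one unit of transmit energy, $x$ time units after it is spent. For $b>0$, it equals $1+\frac{\epsilon_la}{b}(1-e^{-bx})$. We call the battery *empty* at $t$ if the constraint in (2) is tight at $t$.

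**Theorem 1** *Let $a,b,\epsilon_l\ge0$. Problem (2) has a unique optimal policy,*

$$p^*(t)=\Big(\frac1{q(t)}-1\Big)^+,\qquad q(t)=\sum_{i\ge1:\ s_i\ge t}\lambda_i\,w(s_i-t).\tag{10}$$

*Here $\lambda_i\in[0,1]$, $\lambda_N>0$, and $\lambda_i=0$ unless the battery is empty at $s_i$. Moreover:*

*(a) The power is non-decreasing, and it is continuous and convex on each epoch. It can jump only at an arrival that finds the battery empty. If $\epsilon_la>0$, it is strictly increasing where it is positive.*

*(b) The temperature is non-decreasing. If $a>0$, it is strictly increasing where the power is positive.*

*(c) The battery is empty at $D$. If $E_0>0$, it can be empty only at $s_1,\dots,s_N$.*

*(d) If $N=1$ and $E_0>0$, then $\lambda_1$ is the unique root in $(0,1)$ of*

$$\int_0^D\Big(\frac1{\lambda_1}-w(x)\Big)^+dx=E_0,\tag{11}$$

*and $p^*(t)$ is non-decreasing in $E_0$ for every $t$.*

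**Proof:** For every policy, the integrand of $U$ is non-negative, while the right side of (2) is constant on each epoch. So (2) needs checking only at $s_1,\dots,s_N$. By (1) and Fubini's theorem, these constraints are

$$U(s_i)=\int_0^{s_i}w(s_i-t)\,p(t)\,dt\le E_0+\dots+E_{i-1}.\tag{12}$$

Lemma 1 with $r_i=0$ gives existence, uniqueness, (10) and the slackness condition. It also gives $q>0$ on the last epoch, so $\lambda_N>0$.

(a) The function $w$ is continuous, non-decreasing and concave. Thus $q$ is positive and non-increasing, it is continuous and concave on each epoch, and it drops by $\lambda_i$ at $s_i$. It is strictly decreasing if $\epsilon_la>0$. Since $q\mapsto(1/q-1)^+$ is convex and non-increasing, and strictly decreasing where positive, (a) follows.

(b) Extend $p^*$ by zero to negative times. For $t<t'$, the bracket below is non-negative by (a), so

$$T(t')-T(t)=a\int_0^De^{-bu}\big[p^*(t'-u)-p^*(t-u)\big]du\ \ge\ ae^{-bD}\int_t^{t'}p^*.$$

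(c) The battery is empty at $D$ because $\lambda_N>0$. If it were empty at a time $t$ interior to an epoch, then $U(t)\ge E_0>0$. The power would be positive somewhere before $t$, hence everywhere after $t$, and (2) would fail.

(d) Substituting (10) into the tight constraint (12) gives (11). Its left side is strictly decreasing in $\lambda_1\in(0,1]$ and vanishes at $1$. So the root is unique, lies below $1$, and falls as $E_0$ grows. By (10), lowering $\lambda_1$ cannot lower $p^*(t)$. ∎

This completes the proof of the main theorem. The condition $E_0>0$ in (c) is tacit in [1]. Without it, the battery is empty throughout the first epoch.

### B. Computing the Policy

By Lemma 1, the multipliers in (10) can be taken to be any minimizer on $[0,1]^N$ of the convex function

$$g(\lambda)=\sum_{i=1}^N\lambda_i(E_0+\dots+E_{i-1})+\int_{\{q<1\}}(q-1-\log q)\,dt.\tag{13}$$

This replaces the procedure of [1, Section III-C.2], whose stopping rule is incorrect. That rule accepts the epoch-by-epoch solution whenever it is increasing, as happens for $N=2$ and large $E_1$. If $E_0>0$, optimality of that solution would make $\lambda_1w(s_1-t)+\lambda_2w(D-t)$ proportional to $w(s_1-t)$ on an interval. For $\epsilon_la>0$ this is impossible, because $\lambda_2>0$ and $w'/w$ is strictly decreasing.

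## IV. PROCESSING COST: PROBLEM IN (3)

From now on, $a$, $b$ and $T_\delta=T_c-T_e$ are positive. Let $\rho=bT_\delta/a$, the power that holds the temperature at $T_c$.

### A. Fixed Transmission Intervals

Let $S$ consist of disjoint non-empty intervals $I_i=(u_i,v_i]$, $1\le i\le n$, in increasing order. Besides transmit power, we allow only heat impulses at the instants $u_i$. We take temperatures to be right-continuous and assume $T_e\le T^0\le T_c$.

We maximize $R$ subject to $T\le T_c$ and $\int_0^{v_i}p\le B_i$, where $B_i\ge0$. Any energy constraint may be absent, in which case its multiplier is zero.

The temperature cannot rise between the intervals. Within them, the derivative of $e^{bt}(T-T_c)$ is $ae^{bt}(p-\rho)$. So $T\le T_c$ is equivalent to

$$\int_0^{u_i}e^{b\tau}p\,d\tau+\int_{u_i}^te^{b\tau}(p-\rho)\,d\tau\le H_i,\qquad u_i\le t\le v_i,\ \ 1\le i\le n,\tag{14}$$

where $H_i=e^{bu_i}(T_c-T^0(u_i))/a\ge0$. For a feasible policy, equality in (14) implies $T(t)=T_c$.

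**Lemma 2** *This problem has a unique optimal policy. There are $\lambda_i,\mu_i\in[0,1]$, with tail sums $\Lambda_i=\sum_{j\ge i}\lambda_j$ and $M_i=\sum_{j\ge i}\mu_j$, such that on $I_i$*

$$p^*(t)=\Big(\frac1{q(t)}-1\Big)^+,\qquad q(t)=\Lambda_i+e^{bt}m(t)>0,\tag{15}$$

$$m(t)=\operatorname{median}\Big\{M_{i+1},\ \Big(\frac1{1+\rho}-\Lambda_i\Big)^+e^{-bt},\ M_i\Big\}.\tag{16}$$

*In particular, $p^*$ is continuous and non-increasing on each $I_i$. If $\lambda_i>0$, energy constraint $i$ is tight. Also, $m(t)=\beta((t,D])$ almost everywhere on $S$, for a measure $\beta$ of mass $M_1$ carried by $\{T=T_c\}$.*

**Proof:** Replace (14) by the $n$ stronger constraints

$$\int_0^{u_i}e^{b\tau}p\,d\tau+\int_{I_i}e^{b\tau}(p-\rho)^+d\tau\le H_i.\tag{17}$$

These have the form (5), with weight $e^{bt}1_{\{t\le v_i\}}$ and threshold $\rho1_{I_i}$. Lemma 1 gives a policy $p^*$, multipliers $\lambda_i$ for energy, and multipliers $\mu_i$ for (17).

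On $I_i$, the cost in (6) has slope $\Lambda_i+M_{i+1}e^{bt}$ for $x<\rho$, and positive slope $\Lambda_i+M_ie^{bt}$ for $x>\rho$. Its maximizer is therefore $(1/q-1)^+$, where $q$ is the median of these slopes and $1/(1+\rho)$. This is (15)–(16). Note that $m$ is non-increasing on $S$. On $I_i$, we have $p^*\ge\rho$ where $m>M_{i+1}$, and $p^*\le\rho$ where $m<M_i$.

It remains to prove optimality under (14). For $y\in(M_{i+1},M_i)$, choose $t_y\in[u_i,v_i]$ so that, on $S$, $m>y$ before $t_y$ and $m\le y$ after it. On $I_i$, we then have $p^*\ge\rho$ before $t_y$ and $p^*\le\rho$ after it. Thus, for $p^*$, the left side of (14) at $t_y$ equals that of (17). The latter is $H_i$ because $\mu_i>0$, so (14) is tight at $t_y$.

Let $\beta$ be the image of Lebesgue measure on $(0,M_1)$ under $y\mapsto t_y$. Then $m(t)=\beta((t,D])$ almost everywhere on $S$. Since $p^*(t)$ maximizes $\log(1+x)-q(t)x$ over $x\ge0$, every feasible $p$ satisfies

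$$R(p)-R(p^*)\le\int_Sq\,(p-p^*)=\sum_i\lambda_i\int_0^{v_i}(p-p^*)+\int_0^{M_1}\!\!\int_0^{t_y}e^{b\tau}(p-p^*)\,d\tau\,dy\le0.$$

The last step holds because each constraint involved is tight for $p^*$. The first step is strict unless $p=p^*$. ∎

**Lemma 3** *In Lemma 2, suppose that $T^0<T_c$ throughout and that the only energy constraint is $\int_Sp\le B_n$. If $M_1=0$, then $\Lambda_1>0$ and $p^*=B_n/|S|$ on $S$. If $M_1>0$, then $T$ reaches $T_c$, and $p^*$ is strictly decreasing on an initial part of $I_1$.*

**Proof:** If $M_1=0$, then $q=\Lambda_1=\lambda_n>0$, so the power is constant and uses all the energy. Otherwise $\beta\ne0$, so $T$ reaches $T_c$ at a first instant $t_0$. On $S$ before $t_0$, the function $q=\Lambda_1+M_1e^{bt}$ is strictly increasing. As $T^0<T_c$, the power is positive somewhere before $t_0$. Hence $q<1$ at the start of $I_1$. ∎

Apart from the bound $\lambda_i,\mu_i\le1$, both lemmas hold, with the same proofs, for any non-negative multipliers that satisfy (7) for the energy constraints and (17).

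### B. Characterization of the Optimal Solution

**Theorem 2** *Let $a,b,T_\delta,E>0$ and $\epsilon_p\ge0$. Consider bursts with $\ell>0$ and $\epsilon_p\ell\le E$.*

*(a) For fixed bursts, the optimal power is (15)–(16) with a common $\Lambda_i$, and is non-increasing on each burst. If it is constant on each burst, or if $T<T_c$ throughout, then it equals $E/\ell-\epsilon_p$ on both bursts and uses all the energy.*

*(b) Without the temperature constraint, this constant is optimal for fixed bursts, and their placement is irrelevant, so one burst suffices. If $\ell$ is optimal for that problem and the constant policy satisfies $T\le T_c$, then it solves (3).*

*(c) Problem (3) has an optimal solution with $\theta_1=0$ and $\theta_4=D$.*

*(d) If an optimal solution of (3) uses a single burst of length $\ell<D$, then its power is constant on the burst, and $T=T_c$ at no more than one instant.*

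**Proof:** Part (a) is Lemmas 2 and 3, applied to the non-empty bursts with energy $E-\epsilon_p\ell$. Part (b) follows from Jensen's bound $R(p)\le\ell\log(1+E/\ell-\epsilon_p)$, which the constant attains.

(c) Take a maximizing sequence of bursts with their optimal powers $p_j$. Pass to a subsequence along which the same bursts are non-empty and the endpoints and multipliers converge. By (15)–(16), $p_j$ converges almost everywhere in $[0,\infty]$. The limit is feasible for the limiting bursts by Fatou's lemma. The functions $\log(1+p_j)\le\sqrt{p_j}$ are bounded in $L^2$, hence uniformly integrable, so the limit is optimal.

Now, as in [1], slide the first burst to start at $0$ and the second to end at $D$. Neither starts hotter than before, so the policy remains feasible.

(d) Move the burst to $[0,\ell]$, and suppose the power is not constant. By Lemma 3, for small $\delta>0$, the power is strictly decreasing and $T_e<T<T_c$ on $(0,\delta]$. As in [1], insert a pause of length $D-\ell$ at $\delta$. The remainder starts strictly cooler, so the new policy is optimal and has $T<T_c$ throughout. By (a) it is constant, a contradiction. Finally, constant power started from $T_e$ gives either $T\equiv T_e$ or a temperature that rises strictly until the burst ends and then falls. ∎

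This gives [1, (32), Lemmas 10–14]. The single-burst claim of [1, Lemma 12] needs the temperature constraint to be absent. It is not enough for it to be slack at a two-burst optimum, because merging the bursts can overheat the device.

## V. HEATING CAUSED BY HARVESTING: PROBLEM IN (4)

For fixed $\alpha$ with $T^0\le T_c$, Lemma 2 applies to the epochs, with

$$B_i=\sum_{j<i}\alpha_jE_j,\qquad aH_i=T_\delta e^{bs_{i-1}}-\epsilon_h\sum_{j<i}\alpha_jE_je^{bs_j}.\tag{18}$$

It remains to choose $\alpha$.

**Theorem 3** *Let $a,b,T_\delta,\epsilon_h,E_0>0$.*

*(a) Problem (4) has an optimal solution. The optimal power is unique and is given on the epochs by (15)–(16), with non-negative multipliers. These can be chosen so that every optimal $\alpha$ has $\alpha_j=1$ when*

$$E_j\Big(\Lambda_{j+1}-\frac{\epsilon_h}{a}e^{bs_j}M_{j+1}\Big)\tag{19}$$

*is positive, and $\alpha_j=0$ when it is negative.*

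*(b) Every optimal solution spends all the energy it admits.*

*(c) Let $N=1$, $\bar E=\min\{E_0,T_\delta/\epsilon_h\}$ and $\kappa=\epsilon_he^{-bD}+\frac a{bD}(1-e^{-bD})$. The optimal power is constant if and only if $\kappa\bar E\le T_\delta$, and it then equals $\bar E/D$.*

**Proof:** (a) Write the energy constraints and (17) together as $C(p)\le B(\alpha)$, and let $\lambda$ collect all $2N$ multipliers. Put $G(\lambda)=\sup_p\{R(p)-\lambda\cdot C(p)\}\ge0$. All entries of $B(\alpha)$ are positive for small positive $\alpha$. Hence the lower semicontinuous function $G(\lambda)+\max_\alpha\lambda\cdot B(\alpha)$ tends to infinity with $|\lambda|$, and has a minimizer $\lambda$ on the non-negative orthant.

As in (8), for $\lambda'\ge0$ near $\lambda$ and any $\alpha'$ that maximizes $\lambda'\cdot B(\alpha)$,

$$(\lambda'-\lambda)\cdot\big(B(\alpha')-C(p_{\lambda'})\big)\ge0.$$

Taking $\lambda'=\lambda+\eta d$ with $\eta\downarrow0$ gives $\max_\alpha d\cdot(B(\alpha)-C(p_\lambda))\ge0$ for every $d\ge0$. Thus no hyperplane strictly separates the polytope $\{B(\alpha)-C(p_\lambda)\}$ from the non-negative orthant, and some $\alpha^*$ has $C(p_\lambda)\le B(\alpha^*)$.

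Taking $\lambda'=(1-\eta)\lambda$ gives $\max_\alpha\lambda\cdot B(\alpha)\le\lambda\cdot C(p_\lambda)$. So (7) holds for $\alpha^*$, and $(p_\lambda,\alpha^*)$ is feasible.

For any $\alpha$ with $T^0\le T_c$, the best policy $p$ satisfies (17), by the proof of Lemma 2. Therefore

$$R(p)\le G(\lambda)+\lambda\cdot B(\alpha)\le G(\lambda)+\lambda\cdot C(p_\lambda)=R(p_\lambda).$$

Equality requires that $p=p_\lambda$ and that $\alpha$ maximize $\lambda\cdot B(\alpha)$. By (18), the coefficient of $\alpha_j$ in this affine function is (19).

(b) We argue as in [1]. If energy is left at $D$, slightly lower the last positive intake. From that arrival onward, both constraints have a uniform margin, so the power can be raised.

(c) No feasible intake exceeds $\bar E$. With intake $z$ and power $z/D$, the excess $T-T_e$ moves monotonically from $\epsilon_hz$ to $\kappa z$. If $\kappa\bar E\le T_\delta$, then $z=\bar E$ is feasible, and it is optimal by Jensen's inequality.

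Conversely, let the optimal power be constant. By (b), it is $z/D$ with $z=\alpha_0E_0$. If $z<\bar E$, then $\alpha_0<1$ and $T^0<T_c$. Lemma 3 gives $M_1=0<\Lambda_1$, and (19) forces $\alpha_0=1$, a contradiction. So $z=\bar E$, and $T(D)\le T_c$ reads $\kappa\bar E\le T_\delta$. ∎

Parts (a) and (b) give [1, (42), Lemma 15]. Condition (19) is the corrected form of [1, (43)]: it involves only arrival $j$ and the constraints that follow it.

Since $\kappa$ is a convex combination of $\epsilon_h$ and $a/(bD)$, each hypothesis of [1, Lemmas 16 and 17] implies $\kappa\bar E\le T_\delta$, so (c) contains both lemmas. It also shows that the optimal power is non-constant exactly when

$$e^{bD}\Big(\frac{T_\delta}{E_0}-\frac a{bD}\big(1-e^{-bD}\big)\Big)<\epsilon_h<\frac a{bD}.$$

This corrects [1, Lemma 18], which lacks the factor $e^{bD}$ and, as printed, contradicts [1, Lemma 16] at $E_0=\rho D$.
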